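# Monotone APG with Path Extrapolation: Doubly Exponential Convergence for Subanalytic Nonconvex Programming

Claude

*Autonomous unpublished manuscript*

**Abstract.** The monotone accelerated proximal gradient (APG) method of Li and Lin minimizes $F=f+g$, where $\nabla f$ is Lipschitz and $g$ is lower semicontinuous. For coercive $F$ with Kurdyka–Łojasiewicz (KL) exponent $\theta<1/2$, its proved rate is $O(k^{-1/(1-2\theta)})$. We add a third candidate to its monitor step. Suppose that $f,g$ are subanalytic and $F$ is coercive, or that $f,g$ are globally subanalytic and $F$ is bounded below. Then $F(x_k)-\lim_jF(x_j)\le\exp(-\rho^k)$ for some $\rho>1$ and all large $k$, whatever the KL exponent. Each iteration takes three proximal mappings, three gradients, three function values and $O(n)$ exact arithmetic operations. The result is asymptotic, and $\rho$ depends on the problem. We prove that no deterministic method can avoid this dependence.

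The problem studied in this paper is
$$\min_{x\in\mathbb R^n}F(x)=f(x)+g(x),\tag{1}$$
where both terms may be nonconvex and $g$ may be nonsmooth.

Li and Lin [1] obtain finite, linear or sublinear convergence for (1), according to the KL exponent. In the sublinear case their bound needs $O(\varepsilon^{-(1-2\theta)})$ iterations to bring $F(x_k)$ within $\varepsilon$ of its limit. Under either of the two subanalytic assumptions above, Theorem 2 reduces this to $O(\log\log(1/\varepsilon))$. It needs no convexity, second derivatives, isolated solution or strict complementarity. The guarantees of [1] remain valid (Theorem 1), and the form of the new rate is optimal for deterministic methods (Theorem 3).

## 1 Preliminaries

### 1.1 Basic Assumptions

Throughout, $\nabla f$ is $L$-Lipschitz, $g$ is proper and lower semicontinuous, $F$ is bounded below, and $x_0\in\operatorname{dom}g$. We fix $0<\alpha<1/L$ and put $\beta=\alpha/4$. The limiting subdifferential is denoted by $\partial$, and $x$ is critical if $0\in\partial F(x)$.

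For Theorem 2 we also assume one of the following.

**(S1)** The graphs of $f$ and $g$ are subanalytic, and $F$ is coercive.

**(S2)** The graphs of $f$ and $g$ are globally subanalytic.

Semi-algebraic functions are globally subanalytic. Examples are $\|x\|_0$, $\|x\|_p$ for rational $p$, the capped $\ell_1$ penalty, the rank, and the indicators of the positive semidefinite cone and the Stiefel manifold. (S1) also admits real analytic terms such as the logistic loss.

### 1.2 Proximal Mapping and Normal Map

For $0<\lambda<1/L$, let
$$\operatorname{prox}_{\lambda g}(w)=\operatorname*{argmin}_u\ g(u)+\frac1{2\lambda}\|u-w\|^2 .$$
Since $g\ge\inf F-f$, this mapping has nonempty values and a closed graph. On a bounded set of arguments, the proximal points and their $g$-values are bounded [2, Theorem 1.25]. The oracle returns an arbitrary fixed selection.

Let $P(w)$ be the returned element of $\operatorname{prox}_{\beta g}(w)$. The normal map [3] is
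$$V(w)=\nabla f(P(w))+\frac{w-P(w)}{\beta}\in\partial F(P(w)).\tag{2}$$
Given a center $a\in\mathbb R^n$ and $\mu>0$, define
$$f_\mu(x)=f(x)+\frac\mu2\|x-a\|^2,\qquad F_\mu=f_\mu+g,\qquad R_\mu(w)=V(w)+\mu(P(w)-a).$$

If $u\in\operatorname{prox}_{2\beta g}(u+2\beta\xi)$, then $g(x)\ge g(u)+\langle\xi,x-u\rangle-\|x-u\|^2/(4\beta)$ for all $x$. Adding $\|x-u-\beta\xi\|^2/(2\beta)$ to both sides shows that
$$\operatorname{prox}_{\beta g}(u+\beta\xi)=\{u\},\qquad R_\mu(u+\beta\xi)=\nabla f_\mu(u)+\xi.\tag{3}$$

The map $\kappa(x)=x/(1+\|x\|)$ is 1-Lipschitz onto the open unit ball, and its inverse is locally Lipschitz. We measure progress by
$$\Psi(w)=\big(\kappa(P(w)),\,F(P(w)),\,V(w)\big).$$

### 1.3 Subanalytic Functions

We say *definable* for globally subanalytic. The following facts are standard.

**Proposition 1** [4, 5]

1. The intersection of a subanalytic set with a compact box is definable. So is any set described by a first-order formula in definable sets and the arithmetic operations.
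2. A definable subset of $\mathbb R$ is a finite union of points and intervals. A definable set of measure zero is nowhere dense.
3. The domain of a definable map has a finite partition into definable $C^2$ manifolds, called cells, on each of which the map is $C^2$.
4. If $Z\subset(0,1]\times\mathbb R^n$ is definable and its fibers $Z_\mu$ are discrete for small $\mu$, then over some interval $(0,\bar\mu)$ it is the union of the graphs of finitely many definable maps.
5. A definable function $h:(0,\bar\mu)\to\mathbb R$ equals a convergent Puiseux series $\sum_{l\ge l_0}h_l\mu^{l/q}$ for small $\mu$, with integers $l_0$ and $q\ge1$. In particular, if $h>0$, there is $B$ such that $\mu^B<h(\mu)<\mu^{-B}$ for small $\mu$.

## 2 Monotone APG with Path Extrapolation

Algorithm 1 is the method of [1] with one more candidate, $p_{k+1}$. This candidate comes from Algorithm 2, which runs in the background and is paused after each unit of work. A *unit* consists of $O(n)$ arithmetic operations and at most one evaluation each of a proximal mapping, $\nabla f$ and $F$. A unit also ends when a point is published.

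---

**Algorithm 1** monotone APG with path extrapolation

Set $z_1=x_1=x_0$, $t_0=0$, $t_1=1$. For $k=1,2,\dots$, compute
$$y_k=x_k+\frac{t_{k-1}}{t_k}(z_k-x_k)+\frac{t_{k-1}-1}{t_k}(x_k-x_{k-1}),$$
$$z_{k+1}\in\operatorname{prox}_{\alpha g}(y_k-\alpha\nabla f(y_k)),\qquad v_{k+1}\in\operatorname{prox}_{\alpha g}(x_k-\alpha\nabla f(x_k)),$$
$$t_{k+1}=\tfrac12\Big(1+\sqrt{4t_k^2+1}\Big).$$
Advance Algorithm 2 by one unit. Let $p_{k+1}$ be the last point it has published, or $x_0$ if there is none. Choose
$$x_{k+1}\in\operatorname{argmin}\{F(x):x\in\{z_{k+1},v_{k+1},p_{k+1}\}\}.\tag{4}$$

---

Algorithm 2 follows a path of zeros of $R_\mu$, and it squares $\mu$ in each round. Suitable parameters are not known in advance, so it makes successive attempts. Fix a sequence $(q_d,a_d)_{d\ge2}$ in which every pair $(q,a)$ with $q$ a positive integer, $a\in\mathbb Q^n$ and $\|a\|\le1$ occurs infinitely often.

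---

**Algorithm 2** path extrapolation

For $d=2,3,\dots$, run the following attempt until it fails.

*Start.* Let $\bar x$ be the current iterate of Algorithm 1, and set
$$q=q_d,\quad a=a_d,\quad m=dq,\quad s=\frac{2^{-m^2}}{1+\alpha+\|\bar x-a\|^2},\quad \mu=s^q.$$
From $u_0=\bar x$, iterate
$$u_{l+1}\in\operatorname{prox}_{2\beta g}(u_l-2\beta\nabla f_\mu(u_l)),\qquad \xi_{l+1}=\frac{u_l-u_{l+1}}{2\beta}-\nabla f_\mu(u_l)$$
until $\|\nabla f_\mu(u_{l+1})+\xi_{l+1}\|\le\mu^{2d}$. Set $w=u_{l+1}+\beta\xi_{l+1}$.

*Round.* Repeat these three steps, always with $\mu=s^q$.

1. **Test.** Let $x_k$ be the current iterate of Algorithm 1, and let $w'$ be the point tested in the previous round of this attempt. Check
$$\|V(w)\|\le s^{1/4},\qquad F(P(w))\le F(x_k)+s^{1/4},\qquad\|\Psi(w)-\Psi(w')\|\le s^{1/4},\tag{5}$$
omitting the last inequality in the first round. If (5) holds, publish $P(w)$. Otherwise the attempt fails.

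2. **Correct.** Let $J$ be the matrix with columns $\mu^{-d}\big(R_\mu(w+\mu^de_i)-R_\mu(w)\big)$. For $j=0,\dots,4m$, put $\tau_j=s-js^{3m}$ and $\mu_j=\tau_j^q$. Obtain $w_j$ from $w$ by $12m^2$ steps of
$$u\leftarrow u-J^{-1}R_{\mu_j}(u).\tag{6}$$
Here $J^{-1}b$ means any solution of $Jx=b$. If there is none, the attempt fails.

3. **Extrapolate.** With $\ell_j$ the Lagrange basis polynomials of the nodes $\tau_0,\dots,\tau_{4m}$, set
$$w\leftarrow s^{-2m}\sum_{j=0}^{4m}\ell_j(s^2)\,\tau_j^m\,w_j,\qquad s\leftarrow s^2.\tag{7}$$

---

The number of units in a round is bounded in terms of $n$ and $m$ alone.

The method can also be run with a constant number of stored vectors. The sum in (7) is accumulated term by term. Each system in (6) is solved by at most $n$ conjugate gradient steps on its normal equations, with the columns of $J$ recomputed when needed.

The proximal gradient step gives $F(v_{k+1})\le F(x_k)$. By (4), the values $F(x_k)$ therefore decrease to a finite limit, which we denote by $F^*$.

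**Theorem 1** *Algorithm 1 has the following properties, without (S1) or (S2).*

1. *If $F$ is coercive, then $\{x_k\}$ is bounded and all its accumulation points are critical.*
2. *If $f$ and $g$ are convex and $x^*$ minimizes $F$, then $F(x_{N+1})-F(x^*)\le\frac{2\|x_0-x^*\|^2}{\alpha(N+1)^2}$.*
3. *Let $F$ be coercive and have the KL property with desingularizing function $\frac C\theta t^\theta$. Then $F(x_k)-F^*$ is eventually zero if $\theta=1$, decays linearly if $\frac12\le\theta<1$, and is $O(k^{-1/(1-2\theta)})$ if $0<\theta<\frac12$.*

**Proof** These are the conclusions of Theorems 1–3 of [1]. Their proofs use the choice of $x_{k+1}$ only through $F(x_{k+1})\le F(v_{k+1})$ and $F(x_{k+1})\le F(z_{k+1})$. Both inequalities follow from (4). ∎

### 2.1 Regularization Paths

For $0<\mu\le1$ and $\|a\|\le1$, let $K_\mu$ be the set of points $w=u+\beta\xi$ with
$$u\in\operatorname{prox}_{2\beta g}(u+2\beta\xi),\qquad F_\mu(u)\le F(x_0)+1,\qquad\|\nabla f_\mu(u)+\xi\|\le1.$$
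These pairs $(u,\xi)$ form a compact set, and by (3) the map $(u,\xi)\mapsto w$ is injective on it. Hence $K_\mu$ is compact and $R_\mu$ is continuous on $K_\mu$.

**Lemma 1** *The start of every attempt terminates, and its output satisfies*
$$w\in K_\mu,\qquad\|R_\mu(w)\|\le\mu^{2d},\qquad F(P(w))\le F(\bar x)+2^{-m^2}.\tag{8}$$

**Proof** Since $\alpha\mu<1$, we have $L+\mu<2/\alpha=1/(2\beta)$. Each step therefore decreases $F_\mu$ by at least a fixed positive multiple of $\|u_{l+1}-u_l\|^2$. As $F_\mu$ is bounded below,
$$\|\nabla f_\mu(u_{l+1})+\xi_{l+1}\|\le(2/\alpha+L+\mu)\|u_{l+1}-u_l\|\to0.$$
Also $F_\mu(u_l)\le F_\mu(\bar x)\le F(\bar x)+2^{-m^2}\le F(x_0)+1$. Now (8) follows from (3). ∎

**Lemma 2** *Assume (S1) or (S2). There exist $a\in\mathbb Q^n$ with $\|a\|\le1$, positive integers $q,B$, constants $M>0$ and $r,\bar\mu\in(0,1)$, and finitely many paths $\gamma:(0,\bar\mu)\to\mathbb R^n$ with $R_\mu(\gamma(\mu))=0$, such that the following hold for $0<\mu<\bar\mu$.*

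1. *Each path satisfies $\|\gamma'(\mu)\|\le\mu^{-B}$. The map $\tau\mapsto\tau^{qB}\gamma(\tau^q)$ extends holomorphically to the complex disc $|\tau|\le r$, where it is bounded by $M$.*
2. *On the ball of radius $\mu^B$ about $\gamma(\mu)$, the maps $P$ and $V$ are $C^2$, and $P$, $\Psi$ and $DR_\mu$ are $\mu^{-B}$-Lipschitz. Moreover $\|DR_\mu(\gamma(\mu))^{-1}\|\le\mu^{-B}$.*
3. *For each path there is $\Psi_\gamma=(\kappa_\gamma,c_\gamma,0)$ with $\|\Psi(\gamma(\mu))-\Psi_\gamma\|\le M\mu^{1/q}$.*
4. *If $w\in K_\mu$ and $\|R_\mu(w)\|\le\mu^B$, then $\|w-\gamma(\mu)\|\le\mu^{-B}\|R_\mu(w)\|$ for one of the paths.*

**Proof** *Definability.* Under (S2), let $\Omega=\mathbb R^n$. Under (S1), coercivity bounds the sets $K_\mu$ uniformly in $\mu$ and $a$, and we let $\Omega$ be an open ball containing them all.

Let $S$ be the set of $w\in\Omega$ at which $\operatorname{prox}_{\beta g}(w)$ is a singleton. By (3), $K_\mu\subset S$. The set $S$, the map $(P,F\circ P,V)$ on $S$, and the family $K_\mu$ are definable. Under (S1) this holds because, by Section 1.2, their definitions involve only bounded parts of the graphs of $f$ and $g$. Partition $S$ into cells on which this map is $C^2$.

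*Choice of $a$.* The equation $R_\mu(w)=0$ reads
$$H_\mu(w):=P(w)+V(w)/\mu=a.$$
Call $w\in S$ regular for $\mu$ if it lies in an open cell and $DH_\mu(w)$ is invertible. Let $E$ be the definable set of pairs $(\mu,H_\mu(w))$ with $0<\mu\le1$ and $w\in S$ not regular for $\mu$.

For fixed $\mu$, the section of $E$ has measure zero. Indeed, cells of dimension less than $n$ have null images, and Sard's theorem applies on the open cells. By Fubini's theorem, for almost every $a$ the set $\{\mu:(\mu,a)\in E\}$ is null, and hence finite. The remaining $a$ are those for which this set contains an interval. They form a definable null set, which is nowhere dense. Choose a rational $a$ in the unit ball outside it.

For small $\mu$, every point of $Z_\mu=\{w\in K_\mu:R_\mu(w)=0\}$ is then regular, and so is isolated. Proposition 1.4 gives finitely many definable paths whose values are exactly $Z_\mu$. Below we decrease $\bar\mu$ as needed, and we let $q$ be a common denominator for the finitely many Puiseux series that occur.

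*Parts 1–3.* Part 1 follows from Proposition 1.5.

For part 2, consider the numbers $\delta\in(0,1]$ for which its assertions hold with radius $\delta$ and bound $1/\delta$, on a ball inside the open cell of $\gamma(\mu)$. By regularity they form a nonempty interval with left endpoint $0$. Its right endpoint is a positive definable function of $\mu$, so it exceeds a power of $\mu$.

For part 3, the inclusion $\gamma(\mu)\in K_\mu$ bounds both $F(P(\gamma(\mu)))$ and $\mu\|P(\gamma(\mu))-a\|^2$. Hence
$$V(\gamma(\mu))=-\mu\big(P(\gamma(\mu))-a\big)\to0.$$
Thus $\Psi(\gamma(\mu))$ is bounded, and its Puiseux series gives the estimate.

*Part 4.* Let $B_0$ be an exponent for which parts 1 and 2 hold. Define
$$\eta(\mu)=\inf\Big(\{1\}\cup\{\|R_\mu(w)\|:w\in K_\mu,\ \operatorname{dist}(w,Z_\mu)\ge\mu^{2B_0}\}\Big).$$
This function is definable, and it is positive by compactness. Choose $B>B_0$ with $\eta(\mu)>\mu^B$ for small $\mu$.

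If $w\in K_\mu$ and $\|R_\mu(w)\|\le\mu^B$, then $e=\|w-\gamma(\mu)\|<\mu^{2B_0}$ for some path. Taylor's formula gives
$$\|R_\mu(w)\|\ge\mu^{B_0}e-\tfrac12\mu^{-B_0}e^2\ge\tfrac12\mu^{B_0}e\ge\mu^Be.$$
Parts 1 and 2 remain true when $B_0$ is replaced by $B$. ∎

**Lemma 3** *Let $(q,a)$ be as in Lemma 2, let $\gamma$ be one of its paths, and let $m=dq$. For all sufficiently large $d$, the following holds for every $0<s\le2^{-m^2}$, with $\mu=s^q$. If*
$$\|w-\gamma(\mu)\|\le\mu^d,\tag{9}$$
*then $J$ is invertible, and the point $w^+$ produced by (7) satisfies $\|w^+-\gamma(\mu^2)\|\le(\mu^2)^d$.*

**Proof** The constants of Lemma 2 do not depend on $d$, while $C^ms\le C^m2^{-m^2}\to0$ for every fixed $C$. All the inequalities below therefore hold for large $d$, uniformly in $s$. Note that $\mu^d=s^m$.

We have $|\mu_j-\mu|\le4mq\,s^{3m}\le\mu^{2d}$. By Lemma 2.1,
$$\|\gamma(\mu_j)-\gamma(\mu)\|\le(\mu/2)^{-B}\mu^{2d}\le\mu^d.\tag{10}$$

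Put $A=DR_\mu(\gamma(\mu))$. Each column of $J$ is an average of the corresponding column of $DR_\mu$ over a segment within distance $2\mu^d$ of $\gamma(\mu)$. Lemma 2.2 gives
$$\|J-A\|\le2\sqrt n\,\mu^{d-B},\qquad\text{and hence}\qquad\|J^{-1}\|\le2\mu^{-B}.$$
Since $DR_{\mu_j}=DR_\mu+(\mu_j-\mu)DP$, we have $\|DR_{\mu_j}(u)-A\|\le4\mu^{d-B}$ whenever $\|u-\gamma(\mu)\|\le3\mu^d$. For such $u$,
$$\|I-J^{-1}DR_{\mu_j}(u)\|\le12\sqrt n\,\mu^{d-2B}\le s.\tag{11}$$

By (9) and (10), the ball of radius $2\mu^d$ about $\gamma(\mu_j)$ contains $w$, and (11) holds throughout it. The map (6) fixes the center of this ball and contracts it by the factor $s$. Therefore
$$\|w_j-\gamma(\mu_j)\|\le s^{12m^2}.\tag{12}$$

Let $\Gamma(\tau)=\tau^m\gamma(\tau^q)$. As $m\ge qB$, this map is holomorphic and bounded by $M$ on $|\tau|\le r$. The nodes lie in $[s^2,s]\subset[0,r/2]$. The interpolation remainder formula and Cauchy's estimate, applied to each coordinate, give
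$$\Big\|\sum_j\ell_j(s^2)\Gamma(\tau_j)-\Gamma(s^2)\Big\|\le\sqrt n\,M(2/r)^{4m+1}s^{4m+1}\le\tfrac12s^{4m}.\tag{13}$$
The nodes are $s^{3m}$ apart, so $|\ell_j(s^2)|\le(s/s^{3m})^{4m}=s^{4m-12m^2}$. With (12),
$$\Big\|\sum_j\ell_j(s^2)\big(\tau_j^mw_j-\Gamma(\tau_j)\big)\Big\|\le(4m+1)s^{5m}\le\tfrac12s^{4m}.\tag{14}$$
Finally, $\Gamma(s^2)=s^{2m}\gamma(\mu^2)$. Adding (13) and (14) and dividing by $s^{2m}$ gives $\|w^+-\gamma(\mu^2)\|\le s^{2m}=\mu^{2d}$. ∎

### 2.2 Convergence Rate

**Theorem 2** *Let $\nabla f$ be Lipschitz, let $g$ be proper and lower semicontinuous, and let $F$ be bounded below. Assume (S1) or (S2). For every $x_0\in\operatorname{dom}g$ there are $\rho>1$ and $k_0$ such that Algorithm 1 satisfies, for all $k\ge k_0$,*
$$0\le F(x_k)-F^*\le F(p_k)-F^*\le e^{-\rho^k},\qquad\operatorname{dist}(0,\partial F(p_k))\le e^{-\rho^k}.\tag{15}$$
*Moreover, either $\|p_k\|\to\infty$, or there is a critical point $x^*$ with $F(x^*)=F^*$ and*
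$$\|p_k-x^*\|\le e^{-\rho^k}\qquad\text{for all }k\ge k_0.\tag{16}$$
*If $F$ is coercive, the second alternative holds.*

**Proof** We show that some attempt never fails, and that any such attempt gives the stated rates.

*1. Some attempt never fails.* Suppose that all attempts fail. Then all of them are executed, and their starting points satisfy $F(\bar x)\to F^*$ as $d\to\infty$. Consider a large $d$ for which $(q_d,a_d)$ is the pair $(q,a)$ of Lemma 2.

By (8) and Lemma 2.4, the output of the start satisfies
$$\|w-\gamma(\mu)\|\le\mu^{2d-B}\le\mu^d$$
for some path $\gamma$. By Lemma 3, (9) holds for this same path in every round that is reached, and the correction step never fails. Parts 2 and 3 of Lemma 2 give, in each of these rounds,
$$\|\Psi(w)-\Psi_\gamma\|\le\mu^{d-B}+Ms\le(M+1)s.\tag{17}$$

In the first round, (8) and (17) imply
$$c_\gamma\le F(\bar x)+(M+2)2^{-m^2}.$$
The right side tends to $F^*$ as $d\to\infty$, and $c_\gamma$ belongs to a fixed finite set. So $c_\gamma\le F^*$ when $d$ is large.

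The previous round has parameter $\sqrt s$. It now follows from (17) that
$$\|V(w)\|\le(M+1)s,\qquad F(P(w))\le F(x_k)+(M+1)s,\qquad\|\Psi(w)-\Psi(w')\|\le2(M+1)\sqrt s.$$
For large $d$ these inequalities imply (5) in every round. This attempt never fails, which is a contradiction.

*2. The rates.* Consider the attempt that never fails. It need not be the one examined above, so we use only (5).

Let $w^{(i)}$ be the point tested in its round $i\ge0$, and put $p^{(i)}=P(w^{(i)})$. The tolerances in (5) are $\varepsilon_i=\varepsilon_0^{2^i}$, with $\varepsilon_0\le1/2$. By the first and third tests, $\Psi(w^{(i)})$ has a limit $(\kappa_*,c,0)$, and
$$\|\Psi(w^{(i)})-(\kappa_*,c,0)\|\le\sum_{l>i}\varepsilon_l\le\varepsilon_i\le2^{-2^i}.\tag{18}$$
The second test gives $c\le F^*$. Every published point is a candidate in (4), so $F(p^{(i)})\ge F^*$. Hence $c=F^*$.

Each round of this attempt takes at most $T$ iterations of Algorithm 1, where $T$ does not depend on $i$. For large $k$ we thus have $p_k=p^{(i)}$ with $i\ge k/T-O(1)$. Now (2), (4) and (18) prove (15) for any $1<\rho<2^{1/T}$.

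If $\|\kappa_*\|=1$, then $\|p_k\|\to\infty$. Coercivity excludes this case, because $F(p_k)\to F^*$.

If $\|\kappa_*\|<1$, let $x^*=\kappa^{-1}(\kappa_*)$. Then (18) gives (16) after increasing $k_0$. By (2), the sequence $w^{(i)}$ also converges. The inequality
$$g(p^{(i)})+\frac1{2\beta}\|p^{(i)}-w^{(i)}\|^2\le g(x^*)+\frac1{2\beta}\|x^*-w^{(i)}\|^2$$
and lower semicontinuity imply $g(p^{(i)})\to g(x^*)$. So $F(x^*)=F^*$. Since $V(w^{(i)})\in\partial F(p^{(i)})$ tends to zero, the closedness of the limiting subdifferential gives $0\in\partial F(x^*)$. ∎

Theorem 2 concerns a fixed problem in exact arithmetic. We give no estimate of $\rho$ or $k_0$, and we make no claim about practical speed. As in [1], $F^*$ need not be the global minimum. Convergence of points is proved for the candidates $p_k$, not for $x_k$.

**Difference with earlier rates.** The KL analyses of descent and APG methods in [6, 1, 7] give the exponent $1/(1-2\theta)$ when $\theta<1/2$. By [8], this exponent is optimal for deterministic first-order methods in the worst case over all dimensions. That does not conflict with Theorem 2, in which the problem is fixed before the accuracy.

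Faster rates have been obtained under further conditions at the solution. Examples are superlinear convergence of quasi-Newton forward-backward methods at strong local minimizers [9], superlinear convergence of cubic regularization for $\theta>1/3$ [10], and nearly linear convergence of adaptive gradient descent under fourth-order growth [11]. Theorem 2 places no restriction on the order of degeneracy, and it accesses $g$ only through its values and proximal mapping.

**Sources of the technique.** A generic center makes the paths regular, as in the probability-one homotopies of [12]. Extrapolation in a fractional power of the path parameter is the power series endgame of [13]. Related reparametrizations are used for degenerate complementarity problems [14] and for the semidefinite central path [15]. Deflation restores quadratic convergence at isolated singular roots of polynomial systems [16]. What is added here is a globally convergent scheme for the nonsmooth nonconvex problem (1), which needs no equations for $g$ and squares $\mu$ at bounded cost.

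## 3 Lower Bound

The constant $\rho$ in Theorem 2 cannot be made independent of the problem, even for well conditioned convex problems on the line. The proof adapts the interpolation adversary used for root finding in [17].

**Theorem 3** *Let $\rho>1$, $n=1$ and $g=0$. Consider any deterministic method that queries $f$ and $f'$ at points $x_1,x_2,\dots$. There is a globally subanalytic, $\frac23$-strongly convex function $f$ with 2-Lipschitz derivative such that*
$$f(x_k)-\min f\ge e^{-\rho^k}\qquad\text{for all large }k.$$

**Proof** Choose $1<\lambda<\rho$ and an odd integer $q$ so large that
$$\sigma=1-\frac1\lambda-\frac2{q(\lambda-1)}>0.$$
Put $\delta_k=e^{-A\lambda^k}$, where $A$ is chosen below. We construct the convex conjugate $h$ of $f$ as a limit of functions $h_k$, starting from $h_0(y)=y^2/2$. For polynomials we use the submultiplicative norm $\|\sum b_lu^l\|_*=\sum|b_l|2^l$.

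Suppose that the first $k-1$ queries have received derivatives $y_i$ with $|y_i|\ge\delta_i$. Define
$$U_k=\{-1,1\}\cup\{y_i^{1/q}:i<k,\ |y_i|<1\},\qquad\Pi_k(u)=\prod_{b\in U_k}(1-u/b)^2.$$
Let $T_k$ be the Taylor polynomial of $1/\Pi_k$ at $0$ of degree $q-1$, and put $Q_k=\Pi_kT_k$. Then $Q_k(u)=1+O(u^q)$, and $Q_k$ has double zeros on $U_k$.

There are at most $k+1$ nodes, each of modulus between $\delta_{k-1}^{1/q}$ and $1$. The coefficient of $u^l$ in $1/\Pi_k$ is therefore at most $\big((2k+2)\delta_{k-1}^{-1/q}\big)^l$ in modulus. Hence
$$\|T_k\|_*\le\frac{(4k+4)^q}{\delta_{k-1}},\qquad\|\Pi_k\|_*\le9^{k+1}\prod_{i<k}\delta_i^{-2/q},$$
and so
$$\delta_k\|Q_k\|_*\le9^{k+1}(4k+4)^qe^{-\sigma A\lambda^k}.\tag{19}$$
Fix $A$ so large that the right sides of (19) sum to at most $1/16$.

On receiving $x_k$, put $c_k=0$ if $|x_k-h_{k-1}'(0)|\ge2\delta_k$, and $c_k=4\delta_k$ otherwise. Set
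$$h_k(y)=h_{k-1}(y)+c_k\,y\,Q_k(y^{1/q})\,\mathbf 1_{[-1,1]}(y).$$
The added term is $C^1$, and its derivative at $0$ is $c_k$. Because $Q_k=1+O(u^q)$ and $l(l+1)\le2^{l+1}$, its second derivative on $(-1,1)$ is bounded by $2c_k\|Q_k\|_*$. By (19), $\frac12\le h_k''\le\frac32$ almost everywhere.

Let $y_k$ solve $h_k'(y_k)=x_k$, and answer
$$f'(x_k)=y_k,\qquad f(x_k)=x_ky_k-h_k(y_k).$$
The choice of $c_k$ gives $|x_k-h_k'(0)|\ge2\delta_k$. Thus $|y_k|\ge\delta_k$, and the induction continues.

By (19), the series $\sum_kc_kQ_k$ is holomorphic on $|u|<2$. So $h_k$ converges in $C^1$ to a globally subanalytic function $h$ with $\frac12\le h''\le\frac32$ almost everywhere. Its conjugate $f$ is globally subanalytic and $\frac23$-strongly convex, and $f'$ is 2-Lipschitz.

Every term added after step $k$ vanishes at $y_k$ together with its derivative. All the answers are therefore correct for $f$. Finally,
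$$f(x_k)-\min f\ge\tfrac14f'(x_k)^2\ge\tfrac14e^{-2A\lambda^k}\ge e^{-\rho^k}$$
for large $k$. ∎

Since $\rho>1$ is arbitrary, the same conclusion holds per iteration for any deterministic method that makes a bounded number of queries per iteration.

## References

[1] H. Li and Z. Lin. Accelerated proximal gradient methods for nonconvex programming. *NIPS*, 2015, with supplementary material.

[2] R. T. Rockafellar and R. J.-B. Wets. *Variational Analysis*. Springer, 1998.

[3] S. M. Robinson. Normal maps induced by linear transformations. *Math. Oper. Res.*, 1992.

[4] L. van den Dries and C. Miller. Geometric categories and o-minimal structures. *Duke Math. J.*, 1996.

[5] L. van den Dries. A generalization of the Tarski–Seidenberg theorem, and some nondefinability results. *Bull. Amer. Math. Soc.*, 1986.

[6] P. Frankel, G. Garrigos and J. Peypouquet. Splitting methods with variable metric for Kurdyka–Łojasiewicz functions and general convergence rates. *J. Optim. Theory Appl.*, 2015.

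[7] Q. Li, Y. Zhou, Y. Liang and P. K. Varshney. Convergence analysis of proximal gradient with momentum for nonconvex optimization. *ICML*, 2017.

[8] S. Masiha, N. Kiyavash and P. Thiran. Sharp first-order lower bounds under α-Polyak–Łojasiewicz conditions. arXiv:2606.28278, 2026.

[9] A. Themelis, L. Stella and P. Patrinos. Forward-backward envelope for the sum of two nonconvex functions: further properties and nonmonotone linesearch algorithms. *SIAM J. Optim.*, 2018.

[10] Y. Zhou, Z. Wang and Y. Liang. Convergence of cubic regularization for nonconvex optimization under KL property. *NeurIPS*, 2018.

[11] D. Davis, D. Drusvyatskiy and L. Jiang. Gradient descent with adaptive stepsize converges (nearly) linearly under fourth-order growth. arXiv:2409.19791, 2024.

[12] S.-N. Chow, J. Mallet-Paret and J. A. Yorke. Finding zeroes of maps: homotopy methods that are constructive with probability one. *Math. Comp.*, 1978.

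[13] A. P. Morgan, A. J. Sommese and C. W. Wampler. A power series method for computing singular solutions to nonlinear analytic systems. *Numer. Math.*, 1992.

[14] J. Stoer, M. Wechs and S. Mizuno. High order infeasible-interior-point methods for solving sufficient linear complementarity problems. *Math. Oper. Res.*, 1998.

[15] S. Basu and A. Mohammad-Nezhad. On the complexity of analyticity in semi-definite optimization. *Adv. Appl. Math.*, 2024.

[16] A. Leykin, J. Verschelde and A. Zhao. Newton's method with deflation for isolated singularities of polynomial systems. *Theoret. Comput. Sci.*, 2006.

[17] R. Brent, S. Winograd and P. Wolfe. Optimal iterative processes for root-finding. *Numer. Math.*, 1973.
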